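# From Optimal-Q-learning to Designed Q-learning: Efficient Implementation of the Best Gain under the Best Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal gain matrix of Garcia and Serre minimizes the asymptotic variance of Q-learning for a given semi-uniform exploration policy. Their AQ-learning algorithm approximates this gain at low cost. In this paper we optimize the exploration as well, and we remove the approximation. We first determine the smallest local minimax error with which $Q^*$ can be estimated from one trajectory, over all estimators and all history-dependent exploration rules. We then define DQ-learning (Designed Q-learning), which attains this error with the exact constant, both in mean square and in the supremum norm. It stores a fixed number of tables of the size of $Q$ and, after a short first stage, performs a constant number of operations per transition. The guarantees hold at finite sample sizes, with polynomial constants, for every communicating MDP with a unique optimal policy. The variance attained can be exponentially smaller than that of Optimal-Q-learning with its best exploration parameter.

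## 1 Introduction

The accuracy of Q-learning depends on how temporal differences are weighted and on which transitions are observed. Garcia and Serre [2001] studied the first choice when the greedy action is played with probability $\tau$. They calculated the gain matrix $\Gamma^*$ of minimal asymptotic variance, which defines an ideal algorithm called Optimal-Q-learning. Their practical algorithm, AQ-learning, uses a diagonal plus rank-one substitute for $\Gamma^*$, tuned for nearly uniform transitions and supported by experiments. They asked for further algorithms approaching the ideal one, and for the best $\tau$.

Much is now known when the sampling distribution is given. Zap Q-learning estimates $\Gamma^*$ online, with quadratic memory [Devraj and Meyn, 2017]. Averaged Q-learning reaches the same covariance with linear memory [Li *et al.*, 2023], and quantitative Gaussian approximations are available along a trajectory [Rubtsov *et al.*, 2026; Liu, 2026]. With a simulator, variance-reduced Q-learning is instance-optimal in the supremum norm up to logarithmic factors [Khamaru *et al.*, 2021]. In all these results, optimality is relative to the prescribed sampling distribution.

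The closest work on choosing that distribution relies on a model. Zhu *et al.* [2024] optimize a criterion built from the covariance of the estimated Q-values, in order to select the best policy. Al Marjani *et al.* [2021] track an optimized allocation for the same purpose. Glynn *et al.* [2020] give an asymptotically efficient adaptive design for comparing two Markov chains. These methods solve optimization problems on an estimated transition matrix. Tarbouriech and Lazaric [2019] minimize a criterion of the form (1) below when the dynamics are known, and Mukherjee *et al.* [2022] treat policy evaluation on trees. From this literature we take the idea of optimizing over invariant distributions.

In this paper we solve the two problems together, without storing a model. After recalling the optimal gain (section 2), we characterize the best exploration and prove a lower bound for all algorithms (section 3). We show how to compute this exploration from a short stream of transitions (section 4). This leads to DQ-learning and to our main result, Proposition 7, which matches the lower bound (section 5). To our knowledge, no model-free algorithm was known to attain this bound. An example measures the improvement over every choice of $\tau$ (section 6).

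## 2 Q-learning with the optimal gain

Consider an MDP with $n_S$ states and $n_A\ge2$ actions, hence $d=n_Sn_A$ pairs $x=(s,a)$. The transition probabilities are $p(s'|x)$, the rewards are $r(x,s')\in[0,1]$, and the discount factor is $\gamma<1$. Put $H=1/(1-\gamma)$. The learner follows one trajectory of length $n$, with no reset, and returns an estimate $Q_n$ of $Q^*$.

We make two assumptions.

- The optimal policy $\pi^*$ is unique, so that $\Delta=\min_{s,\,a\ne\pi^*(s)}(V^*(s)-Q^*(s,a))>0$.
- The MDP is communicating. We write $D\ge1$ for a bound on its diameter: any state can be reached from any other in expected time at most $D$ under a suitable policy.

Products and powers of vectors are taken coordinatewise. The norm $\|\cdot\|$ is Euclidean, $e_x$ is a basis vector, and $\operatorname{sp}(u)=\max u-\min u$. For $u\in\mathbb R^{n_S}$ and $q\in\mathbb R^d$, define
$$Pu(x)=\sum_{s'}p(s'|x)u(s'),\qquad Bu(s,a)=Pu(s,a)-u(s),\qquad P^\pi q=P\,q(\cdot,\pi(\cdot)).$$
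Let $\Omega$ be the set of strictly positive probability vectors $\mu$ on pairs with $B^{\mathsf T}\mu=0$. These are the invariant distributions of the stationary policies that give positive probability to every action. The policy associated with $\mu$ is $b(a|s)\propto\mu(s,a)$.

Let $G=(I-\gamma P^{\pi^*})^{-1}$. The temporal difference at $Q^*$ is
$$\xi(x,s')=r(x,s')+\gamma V^*(s')-Q^*(x).$$
Given $x$, it has mean zero and a variance that we denote by $\sigma^2(x)$. Also $|\xi|\le H$.

In this notation, Proposition 2 of [Garcia and Serre, 2001] reads $\Gamma^*=G\operatorname{diag}(\mu)^{-1}$. The limiting error associated with this gain is
$$Z_\mu=G(\sigma\mu^{-1/2}g),\qquad g\sim\mathcal N(0,I_d),$$
and the asymptotic variance is
$$E\|Z_\mu\|^2=\sum_x\frac{c(x)}{\mu(x)},\qquad c(x)=\sigma^2(x)\|Ge_x\|^2\le dH^4. \tag{1}$$

We also consider an arbitrary norm $\|\cdot\|_\diamond\le\|\cdot\|_1$ that can be evaluated in $O(d)$ operations, such as the supremum norm. Our two targets are
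$$\mathcal V^*=\inf_{\mu\in\Omega}E\|Z_\mu\|^2,\qquad \mathcal R^*=\inf_{\mu\in\Omega}E\|Z_\mu\|_\diamond .$$
For any norm, $\|G(\sigma yg)\|$ has first and second moments that are convex in $y$ and even in each coordinate. They are therefore nondecreasing in each coordinate on $y\ge0$.

## 3 Optimal exploration for Q-learning

### 3.1 The design problem

We shall use the implication
$$Bu\ge-\beta\ \text{ everywhere}\quad\Longrightarrow\quad \operatorname{sp}(u)\le\beta D\qquad(\beta\ge0). \tag{2}$$
To prove it, travel from a maximizer of $u$ to a minimizer in expected time at most $D$, and stop the submartingale $u(s_t)+\beta t$ on arrival.

For weights $w\ge0$, let $\mathcal V(w)=\inf_{\mu\in\Omega}\sum_xw(x)/\mu(x)$. Thus $\mathcal V^*=\mathcal V(c)$.

**Proposition 1**

*For $w>0$ and $\theta\in\{\frac12,1\}$, the function $\sum_x w(x)\mu(x)^{-\theta}$ has a unique minimizer $\mu_{w,\theta}$ on $\Omega$. If $\mathcal W$ is its minimum, there is a vector $u$ such that*
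$$1+Bu=w\,\mu_{w,\theta}^{-1-\theta}/\mathcal W. \tag{3}$$
*For all $w\ge0$ and $\eta>0$,*
$$\sqrt{\mathcal V(w)}=\max_{u:\,1+Bu\ge0}\ \sum_x\sqrt{w(x)(1+Bu(x))}, \tag{4}$$
$$\sqrt{\mathcal V(w\vee\eta)}\le\sqrt{\mathcal V(w)}+d\sqrt{2D\eta}. \tag{5}$$

*Proof:* For $w>0$ the function is strictly convex and tends to infinity at the boundary of $\Omega$, so it has a unique minimizer. The Lagrange condition is $w\mu^{-1-\theta}=\rho+Bu'$ for some scalar $\rho$ and vector $u'$. Summing against $\mu$ gives $\rho=\mathcal W$, which proves (3).

Let $\kappa=1+Bu\ge0$. Every $\mu\in\Omega$ satisfies $\sum\mu\kappa=1$. The Cauchy–Schwarz inequality then shows that the right side of (4) is at most the left side. For $w>0$, (3) with $\theta=1$ gives equality.

By (2), every feasible $\kappa$ satisfies $\kappa\le1+D\le2D$. The maximum in (4) is therefore attained, and replacing $w$ by $w\vee\eta$ increases it by at most $d\sqrt{2D\eta}$. This proves (5). Letting $\eta\to0$ proves (4) for $w\ge0$. □

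Taking $u=0$ in (4) gives the Neyman allocation value $(\sum\sqrt c)^2$, which is the optimum when pairs can be sampled freely. Following a trajectory thus costs a factor of at most $1+D$.

We record some bounds for later use. By (4), the minimizer $\mu^1$ for unit weights and $\theta=1$ satisfies $\sum1/\mu^1\le2Dd^2$. Fix $\eta\in(0,\frac12]$ and put
$$C=2dH^4,\qquad \kappa_{\min}=\frac{\eta}{2Dd^2C},\qquad \mu_{\min}=\frac{\kappa_{\min}}{2D}.$$
For $w\in[\eta,C]^d$, comparison with $\mu^1$ gives $\mathcal W\le2Dd^2C$. The solution of (3) therefore satisfies
$$\kappa_{\min}\le1+Bu\le2D,\qquad \mu_{w,\theta}\ge\mu_{\min}. \tag{6}$$

### 3.2 A lower bound for all algorithms

The next result allows any randomized, history-dependent exploration and any estimator, with no restriction on time or memory. Its proof adapts the Bayesian argument for local asymptotic minimaxity [van der Vaart, 1998].

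**Proposition 2**

*Suppose $\rho_n\sqrt n\to\infty$, and let $\mathcal P_n$ be the set of transition functions within $\rho_n$ of $p$ entrywise. Every sequence of algorithms satisfies*
$$\liminf_n\sup_{p'\in\mathcal P_n}nE_{p'}\|Q_n-Q^*_{p'}\|^2\ge\mathcal V^*,$$
$$\liminf_n\sup_{p'\in\mathcal P_n}\sqrt n\,E_{p'}\|Q_n-Q^*_{p'}\|_\diamond\ge\mathcal R^*.$$

*Proof:* Let $\Lambda$ denote either $\|\cdot\|^2$ or $\|\cdot\|_\diamond$. Fix $R>0$. For the pairs with $\sigma(x)>0$, draw independent $h_x\sim\mathcal N(0,R^2)$ and set
$$p_h(s'|x)\propto p(s'|x)\exp\Big(\frac{h_x\,\xi(x,s')}{\sigma^2(x)\sqrt n}\Big).$$
Leave the other pairs unchanged, with $h_x=0$.

For bounded $h$ and large $n$, the policy $\pi^*$ remains optimal. The mean of $r+\gamma V^*(s')$ at $x$ changes by $h_x/\sqrt n+O(1/n)$. The linear equation for the value of $\pi^*$ gives $\sqrt n(Q^*_{p_h}-Q^*)\to Gh$, uniformly for bounded $h$.

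Let $N(x)$ count the visits to $x$, and let $\Xi(x)$ be the sum of $\xi$ over these visits. Action probabilities cancel in the log-likelihood ratio of $p_h$ to $p$, which equals
$$\sum_{x:\,\sigma(x)>0}\Big[\frac{h_x\Xi(x)}{\sigma^2(x)\sqrt n}-N(x)\,\psi_x\Big(\frac{h_x}{\sqrt n}\Big)\Big].$$
Here $\psi_x\ge0$ is the log-normalizer, and $\psi_x(t)=t^2/(2\sigma^2(x))+O(|t|^3)$.

Under the joint law, $\Xi/\sqrt n$ is bounded in probability: it is a martingale term of bounded variance plus a drift $O(\|h\|)$. When it lies in a bounded set, the unnormalized posterior density has an integrable envelope, because $\psi_x\ge0$. By dominated convergence, the total variation distance between the posterior and a Gaussian law tends to zero in probability. This Gaussian has independent coordinates with variances $\sigma^2/(N/n+\sigma^2/R^2)$, read as zero where $\sigma=0$.

Anderson's lemma [Anderson, 1955] states that translating a centred Gaussian vector cannot decrease the mean of a loss with symmetric convex sublevel sets. Apply it to the bounded, uniformly continuous loss $\Lambda\wedge t$. The Bayes risk of $\sqrt n(Q_n-Q^*_{p_h})$ is at least $E\Psi_t(N/n)-o(1)$, where
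$$\Psi_t(\nu)=E\big[t\wedge\Lambda\big(G(\sigma(\nu+\sigma^2/R^2)^{-1/2}g)\big)\big].$$
Since $p_h\in\mathcal P_n$ with probability tending to one, the supremum in the statement has the same lower bound.

The numbers of arrivals at a state and departures from it differ by at most one. Hence $B^{\mathsf T}N/n\to0$ in probability, and $N/n$ approaches the compact closure $\bar\Omega$. The lower limit in the statement is thus at least $\min_{\bar\Omega}\Psi_t$. By Dini's theorem it is at least $\min_{\bar\Omega}\Psi_\infty$.

Finally, given $\varepsilon>0$, choose $R$ such that $\sigma^2/R^2\le\varepsilon\mu^1$. For $\nu\in\bar\Omega$, the vector $\mu=(\nu+\varepsilon\mu^1)/(1+\varepsilon)$ belongs to $\Omega$. Monotonicity and homogeneity give $\Psi_\infty(\nu)\ge E\Lambda(Z_\mu)/(1+\varepsilon)$. Let $\varepsilon\to0$. □

## 4 Model-free computation of the exploration policy

From now on, $K$ denotes a quantity bounded by a universal polynomial in
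$$d,\quad D,\quad H,\quad 1/\Delta,\quad 1/\eta,\quad \log n.$$
Its value may change between occurrences. The algorithms do not need to know $\Delta$. We assume that $n$ exceeds a sufficiently large such polynomial; the other case is treated in Proposition 7.

Put $L=20\log n$. Each concentration inequality is applied conditionally on the past, with failure probability $O(n^{-20})$. There are at most $n^5$ applications, so all hold outside an event of probability $O(n^{-15})$. The estimates of this section are understood to hold outside that event.

### 4.1 Reaching every pair

Random actions may need exponential time to reach some states. We use instead greedy Q-learning with a unit cost per action, which Koenig and Simmons [1993] analysed in deterministic domains. A small stepsize makes it work for random transitions.

Let $\alpha=1/(2D^2L)$ and $T=\lceil7dD/\alpha\rceil$. A *covering round* starts from a table $U=0$. For $T$ transitions it plays an action minimizing $U(s,\cdot)$ and updates
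$$U(x)\leftarrow(1-\alpha)U(x)+\alpha\big(1+\min_{a'}U(s',a')\big).$$
It then takes $d$ arbitrary actions while clearing the table.

**Proposition 3**

*A covering round visits every pair.*

*Proof:* Fix a pair $x^\dagger$ at a state $s^\dagger$. Let $h\le D$ be the minimal expected hitting time of $s^\dagger$. For $s\ne s^\dagger$, choose a pair $x_s$ at $s$ with $h(s)=1+Ph(x_s)$. Write $u_t(s)=\min_aU_t(s,a)$.

We show by induction that $u_t\le2h$ while $x^\dagger$ is unvisited. This holds at $s^\dagger$ because $U(x^\dagger)=0$. After $j$ visits to $x_s$, with successors $s'_i$, the induction hypothesis gives
$$U(x_s)\le\sum_{i\le j}\alpha(1-\alpha)^{j-i}\big(1+2h(s_i')\big).$$
The mean of the right side is at most $2h(s)-1$, and the squared weights sum to at most $\alpha$. By Hoeffding's inequality, it exceeds $2h(s)$ with probability at most $e^{-L}$. A union bound over $s$ and $j$ completes the induction.

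Suppose $x^\dagger$ is still unvisited at time $T$. Then every entry of $U_T$ is at most $1+2D\le3D$. On the other hand, greediness gives
$$\sum_xU_T(x)=\alpha\sum_{t<T}\big(1+u_t(s_{t+1})-u_t(s_t)\big).$$
The difference $u_{t+1}(s_{t+1})-u_t(s_{t+1})$ vanishes unless $s_{t+1}=s_t$, in which case it is at most $\alpha$. Telescoping yields $\sum_xU_T(x)\ge\alpha(1-\alpha)T>3dD$, a contradiction. □

Once a suitable policy has been found, covering rounds are no longer needed.

**Proposition 4**

*Let $\mu\in\Omega$ satisfy $\mu\ge\mu_{\min}/2$, and let $b$ be its policy.*

*(a) In a given window of $t$ transitions under $b$, the number of visits to $x$ is within $K\sqrt t$ of $t\mu(x)$.*

*(b) If a strictly positive policy is within $\varepsilon$ of $b$, its invariant distribution is within $K\varepsilon$ of $\mu$.*

*Proof:* Fix $x=(s^\circ,a^\circ)$. The state transition matrix $P_b$ is irreducible, so the Poisson equation
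$$(I-P_b)f=b(a^\circ|s^\circ)\mathbb 1_{s^\circ}-\mu(x)$$
has a solution. Centre it so that $\|f\|_\infty=\operatorname{sp}(f)/2$. By (2), Jensen's inequality and stationarity,
$$\frac{\mu_{\min}}2\,\frac{\operatorname{sp}(f)^2}{D^2}\le E_\mu\big(f(s')-f(s)\big)^2=2E_\mu\big[f\,(I-P_b)f\big]\le\operatorname{sp}(f).$$
Thus $\operatorname{sp}(f)\le K$.

Under $b$, the variables $\mathbb 1_{x_t=x}-\mu(x)+f(s_{t+1})-f(s_t)$ are martingale differences bounded by $K$. Azuma's inequality gives (a). Under the perturbed policy, their conditional means are at most $K\varepsilon$ in absolute value. Taking the stationary expectation gives (b). □

### 4.2 Passes through the data

Let $W=T+d+\lceil2/\mu_{\min}\rceil$. A *pass of size $k$* lasts $3kW$ transitions. During the first $2kW$, it uses the first $k$ transitions out of each pair. These quotas are met under successive covering rounds, by Proposition 3. For $k\ge K$, they are also met under any policy of Proposition 4.

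For the analysis, attach to each pair a fresh i.i.d. list of successors at the start of the pass, and let the trajectory consume it in order. The first $k$ entries of these lists define an empirical matrix $\hat P$, and a corresponding $\hat B$. The matrix $\hat P$ is unbiased and independent of the past.

These matrices are never stored. To compute $\hat Pv$, add $v(s')/k$ to entry $x$ after each retained transition. To compute $\hat P^{\mathsf T}q$, add $q(x)/k$ to entry $s'$. Other sample averages are obtained in the same way. The $O(d)$ operations needed between passes are spread over the last $kW\ge d$ transitions.

By Hoeffding's inequality, a pass applied to inputs bounded by $K$ has error at most $K/\sqrt k$. Let $\ell=\lceil2H\log n\rceil$, so that $\gamma^\ell\le n^{-2}$. For $k\ge K$ we obtain three routines.

**Values.** Starting from $q=0$, replace $q$ by the sample average of $r+\gamma\max_{a'}q(s',a')$ in $\ell$ successive passes. This is phased Q-learning [Kearns and Singh, 1999]. Contraction gives $\|q-Q^*\|_\infty\le K/\sqrt k$. The greedy policy $\hat\pi$ is therefore $\pi^*$, and $v=\max_aq(\cdot,a)$ is within $K/\sqrt k$ of $V^*$.

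**Deviations.** In one more pass, let $\hat\sigma(x)$ be the root mean square of $r+\gamma v(s')-q(x)$. By Bernstein's inequality, the sample mean of $\xi^2$ is within $K(\sigma/\sqrt k+1/k)$ of $\sigma^2$. Taking square roots and using the triangle inequality gives $\|\hat\sigma-\sigma\|_\infty\le K/\sqrt k$.

**Products by $G$.** Given $z$, iterate $q\leftarrow z+\gamma\hat P^{\hat\pi}q$ for $\ell$ passes, starting from zero. By contraction, the result is within $K\|z\|_\infty/\sqrt k$ of $Gz$.

### 4.3 Optimization of the exploration

Equation (3) has only $n_S$ free parameters, so it can be solved by passes.

**Proposition 5**

*Let $w,\hat w\in[\eta,C]^d$ satisfy $\|\hat w-w\|\le K/\sqrt k$, with $k\ge K$. From $\hat w$, at most $K$ passes of size $k$ compute a vector within $K/\sqrt k$ of $\mu_{w,\theta}$.*

*Proof:* Put $\vartheta=1/(1+\theta)$. Let $\phi(\kappa)=\kappa^{-\vartheta}$ on $[\kappa_{\min},2D]$, extended to $\mathbb R$ along its tangents at the endpoints. On the space of vectors with zero sum, define
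$$\Phi(u)=B^{\mathsf T}\big(w^\vartheta\phi(1+Bu)\big).$$
Let $u^*$ be the solution of (3) in this space. By (2), $\|u^*\|\le D\sqrt d$. By (3) and (6),
$$w^\vartheta\phi(1+Bu^*)=\mathcal W^\vartheta\mu_{w,\theta},$$
so $\Phi(u^*)=0$.

The slopes of $-w(x)^\vartheta\phi$ lie between $\eta/(8D^2)$ and $C/\kappa_{\min}^2$. For $u$ of zero sum, (2) gives $\|Bu\|\ge\|u\|/(D\sqrt d)$. Also $\|Bu\|\le2\sqrt d\|u\|$. Hence $-\Phi$ is $\lambda_1$-strongly monotone and $\lambda_2$-Lipschitz, with
$$\lambda_1=\frac{\eta}{8D^4d},\qquad \lambda_2=\frac{4dC}{\kappa_{\min}^2}.$$
For $\beta=\lambda_1/\lambda_2^2$, the map $u\mapsto u+\beta\Phi(u)$ is a contraction with factor at most $1-\lambda_1^2/(2\lambda_2^2)$.

Starting from $u=0$, perform $1+\lceil4(\lambda_2/\lambda_1)^2\log n\rceil$ iterations of
$$\nu\leftarrow\hat w^\vartheta\phi(1+\hat Bu),\qquad u\leftarrow u+\beta\hat B^{\mathsf T}\nu,$$
using one pass for each assignment. The sum of $u$ remains zero, because the rows of $\hat B$ sum to zero.

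Each iteration differs from the exact contraction by at most $K(1+\|u-u^*\|)/\sqrt k$. For $k\ge K$, the part proportional to $\|u-u^*\|$ uses at most half of the contraction margin. The last $\nu$ is therefore within $K/\sqrt k$ of $\mathcal W^\vartheta\mu_{w,\theta}$. Since $\mathcal W\ge\eta$, normalizing $\nu$ proves the claim. □

Let $m=\lceil\sqrt n\rceil$. The *design stage* consists of $m$ transitions of covering rounds, during which passes compute a policy $b$. There is one version for each criterion.

**Proposition 6**

*The design stage can return a policy whose invariant distribution $\mu$ satisfies $\mu\ge\mu_{\min}/2$ and, according to the version chosen,*
$$E\|Z_\mu\|^2\le\mathcal V(c\vee\eta)+K/\sqrt n \tag{7}$$
*or*
$$E\|Z_\mu\|_\diamond\le(1+\eta)\mathcal R^*+d^2\sqrt{2D\eta}+Kn^{-1/10}. \tag{8}$$
*The expectations are over $g$ only.*

*Proof of (7):* Compute $\hat\pi$ and $\hat\sigma$. Then compute the columns $Ge_x$ one at a time, keeping only their squared norms. Clip the resulting estimate of $c$ to $[\eta,C]$. Apply Proposition 5 with $\theta=1$ and $w=c\vee\eta$, and let $b(\cdot|s)$ be proportional to the output.

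There are at most $K$ passes, so they can all have size $k\ge m/K$. By Proposition 4(b), $\mu$ is within $K/\sqrt m$ of $\tilde\mu=\mu_{w,1}$. In particular $\mu\ge\mu_{\min}/2$. Equation (3) gives $\sum w(\mu-\tilde\mu)/\tilde\mu^2=0$, and hence
$$\sum\frac w\mu=\mathcal V(w)+\sum\frac{w(\mu-\tilde\mu)^2}{\mu\tilde\mu^2}\le\mathcal V(w)+\frac Km .$$
Since $c\le w$, this proves (7).

*Proof of (8):* We use the method of Frank and Wolfe [1956] in the variable $y=\mu^{-1/2}$. Define
$$F(y)=E\|G(\sigma yg)\|_\diamond+\eta\sum_xy(x).$$
This function is convex and coordinatewise nondecreasing for $y>0$. Its partial derivatives lie in $[\eta,C]$, because $\sigma(x)\|Ge_x\|_\diamond\le dH^2$. Differentiating the density of $yg$ gives
$$\partial_xF(y)=\eta+\frac{E\big[\|G(\sigma yg)\|_\diamond\,(g_x^2-1)\big]}{y(x)}. \tag{9}$$
A second differentiation bounds the Hessian by $K$ on $[1,K]^d$.

Fix an integer $J$ and use passes of size $k=J^2$. After computing $\hat\pi$ and $\hat\sigma$, we can estimate (9) from $J^2$ successive draws of $g$, with one product by $G$ per draw. We clip the estimate to $[\eta,C]$. The summands are bounded by $K$ when $\|g\|_\infty\le\sqrt{2L}$, and the complementary event contributes at most $Kn^{-10}$ to their mean. Hoeffding's inequality bounds the error by $K/J$.

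Start from the all-ones vector $\mu^{(0)}$. For $i=0,\dots,J-1$, let $w_i$ be the estimated gradient at $y_i=(\mu^{(i)})^{-1/2}$, and set
$$\nu_i=\mu_{w_i,1/2},\qquad \mu^{(i+1)}=(1-\beta_i)\mu^{(i)}+\beta_i\nu_i,\qquad \beta_i=\frac2{i+2}.$$
For $i\ge1$, the vector $\mu^{(i)}$ belongs to $\Omega$ and is at least $\mu_{\min}$. By Proposition 5, the algorithm knows each $\nu_i$, and therefore each $\mu^{(i)}$, to within $K/J$. It evaluates the gradient at its approximate iterate. By the Hessian bound, we still have $\|w_i-\nabla F(y_i)\|\le K/J$.

For any $\mu'\in\Omega$, put $y^\circ=((1-\eta)\mu'+\eta\mu^1)^{-1/2}$. Then $\|y^\circ\|\le K$ and
$$F(y^\circ)\le(1+\eta)E\|Z_{\mu'}\|_\diamond+d^2\sqrt{2D\eta}.$$
The definition of $\nu_i$ gives $\langle w_i,\nu_i^{-1/2}-y^\circ\rangle\le0$. Convexity of $t\mapsto t^{-1/2}$ gives $y_{i+1}\le(1-\beta_i)y_i+\beta_i\nu_i^{-1/2}$. Using the monotonicity, smoothness and convexity of $F$ in turn, we obtain
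$$F(y_{i+1})-F(y^\circ)\le(1-\beta_i)\big(F(y_i)-F(y^\circ)\big)+K\beta_i/J+K\beta_i^2.$$
Induction yields $F(y_J)\le F(y^\circ)+K/J$.

There are at most $KJ^3$ passes of size $J^2$. The largest $J$ that fits in $m$ transitions therefore satisfies $J\ge m^{1/5}/K$. Let $b$ be the policy of the computed approximation to $\mu^{(J)}$. Proposition 4(b) gives $\|\mu-\mu^{(J)}\|\le K/J$. Taking the infimum over $\mu'$ proves (8). □

## 5 Designed Q-learning

### 5.1 Efficient implementation of the optimal gain

It remains to apply the optimal gain under the policy $b$. We run Q-learning with stepsizes $1/N(x)$ and a periodically refreshed target, and apply $G$ once at the end. The last stage uses the recentring idea of variance reduction [Frostig *et al.*, 2015; Wainwright, 2019].

**DQ-learning Algorithm** (inputs $n$, $D$, $\eta$)

1. Run the design stage for $m$ transitions. Follow its policy $b$ from then on.
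2. During the next $m$ transitions, run the values routine to obtain $v_1$ and $\hat\pi$.
3. Divide the next $n'=n-3m$ transitions into epochs $j=1,2,\dots$ of lengths $m_j=2^jm$, shortening the last one as needed. Starting from $N=Y=0$, update after each transition $(x,r,s')$ of epoch $j$:
$$N(x)\leftarrow N(x)+1,\qquad Y(x)\leftarrow Y(x)+\frac{r+\gamma v_j(s')-Y(x)}{N(x)}.$$
In every epoch but the last, also run the values routine to obtain $v_{j+1}$. Accumulate $\bar v=\sum_jm_jv_j/n'$.
4. During the last $m$ transitions, start from $Q=Y$ and perform $\ell$ passes of
$$Q\leftarrow Y+\gamma\hat P\big(Q(\cdot,\hat\pi(\cdot))-\bar v\big).$$
5. Return $Q_n$, the table $Q$ clipped to $[-1,H+1]$.

In stages 2 to 4, passes have the largest common size that fits in the time allotted. If a quota is missed, or if an operation or the schedule is undefined, the algorithm returns zero.

Only a fixed number of vectors are kept at any time, so the memory is $O(d)$ numbers. We count arithmetic operations, powers and random draws at unit cost. Actions can be drawn from $b$ in constant time using alias tables, which take $O(d)$ operations to build [Vose, 1991]. Each transition after stage 1 thus costs $O(1)$ operations. Each of the first $m$ transitions costs $O(n_A)$, like a step of ordinary Q-learning.

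### 5.2 Optimality of DQ-learning

**Proposition 7**

*For every MDP satisfying the assumptions of section 2, every initial state, every $n\ge2$ and every $\eta\in(0,\frac12]$, DQ-learning with design (7) satisfies*
$$nE\|Q_n-Q^*\|^2\le\mathcal V(c\vee\eta)+\frac K{\sqrt n},\qquad \|EQ_n-Q^*\|\le\frac Kn. \tag{10}$$
*With design (8), it satisfies*
$$\sqrt n\,E\|Q_n-Q^*\|_\diamond\le(1+\eta)\mathcal R^*+d^2\sqrt{2D\eta}+\frac K{n^{1/10}}. \tag{11}$$
*With the inputs $D=1/\eta=2+\log n$, which require no knowledge of the transitions, the two versions attain the respective bounds of Proposition 2 whenever $\rho_n\to0$.*

*Proof:* The output is bounded. If $n\le K$, the inequalities therefore hold after enlarging $K$. For the same reason, events of probability $O(n^{-15})$ contribute negligibly.

Condition on a successful design stage, so that $b$ and $\mu$ are fixed. Let $\mathcal F$ be the history at the end of stage 3. Let $\mathcal E\in\mathcal F$ be the event that all concentration bounds used up to that time hold.

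*Stage 3.* Put $\delta_j=v_j-V^*$ and $\bar\delta=\bar v-V^*$, and let $N_j(x)$ count the visits to $x$ in epoch $j$. There are at most $\log_2n$ epochs. On $\mathcal E$ we have $\hat\pi=\pi^*$ and
$$\|\delta_j\|\le\frac K{\sqrt{m_j}},\qquad \|\bar\delta\|\le\frac K{\sqrt n},\qquad |N_j(x)-m_j\mu(x)|\le K\sqrt{m_j}. \tag{12}$$
A target observed at $x$ in epoch $j$ decomposes as
$$r+\gamma v_j(s')=Q^*(x)+\xi(x,s')+\gamma P\delta_j(x)+\gamma\big(\delta_j(s')-P\delta_j(x)\big).$$
Sum this identity over the visits to $x$ in stage 3, and let $\Xi(x)$ be the sum of the $\xi$ terms. Azuma's inequality bounds $|\Xi(x)|$ by $K\sqrt n$. It also bounds the sum of the last terms by $K$ in each epoch. By (12), $\sum_jN_j(x)P\delta_j(x)$ is within $K$ of $n'\mu(x)P\bar\delta(x)$.

Divide by $N(x)$, which is within $K\sqrt n$ of $n'\mu(x)$. For $z=Y-Q^*-\gamma P\bar\delta$, this gives
$$\Big\|z-\frac{\Xi}{n'\mu}\Big\|\le\frac Kn,\qquad \|Y-Q^*\|\le\frac K{\sqrt n}. \tag{13}$$

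*Stage 4.* We analyse the passes defined by the first $k$ entries of the successor lists, where $k\ge\sqrt n/K$. They agree with the actual passes unless a quota is missed. On $\mathcal E$, the error $\varepsilon_i$ after $i$ passes satisfies
$$\varepsilon_{i+1}=Y-Q^*+\gamma\hat P\big(\varepsilon_i(\cdot,\pi^*(\cdot))-\bar\delta\big).$$
Since $\hat P$ is stochastic, $\|\varepsilon_i\|_\infty\le K/\sqrt n$ for every $i$. In particular, clipping has no effect. Rewrite the recursion as
$$\varepsilon_{i+1}=z+\gamma P^{\pi^*}\varepsilon_i+\omega_i,\qquad \omega_i=\gamma(\hat P-P)\big(\varepsilon_i(\cdot,\pi^*(\cdot))-\bar\delta\big).$$
Each $\omega_i$ has conditional mean zero and conditional second moment at most $K/(nk)\le Kn^{-3/2}$. Unrolling the recursion and using (13), we obtain on $\mathcal E$
$$\varepsilon_\ell=\frac1{n'}\Gamma^*\Xi+\omega+\zeta,\qquad \Gamma^*=G\operatorname{diag}(\mu)^{-1}, \tag{14}$$
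where
$$E[\omega|\mathcal F]=0,\qquad E[\|\omega\|^2|\mathcal F]\le Kn^{-3/2},\qquad \|\zeta\|\le K/n.$$

*Mean square.* The coordinates of $\Xi$ are martingales that never jump at the same time, so they are orthogonal. Also $E\,\Xi(x)^2=\sigma^2(x)EN(x)$. Hence
$$E\Big\|\frac{\Gamma^*\Xi}{n'}\Big\|^2=\sum_x\frac{c(x)EN(x)}{n'^2\mu(x)^2}\le\frac1n\sum_x\frac{c(x)}{\mu(x)}+Kn^{-3/2}.$$
In (14), the first term is $\mathcal F$-measurable and therefore orthogonal to $\omega$. The terms involving $\zeta$ add at most $Kn^{-3/2}$. Together with (7), this proves the first part of (10). The second part follows from (14), because $\Gamma^*\Xi/n'$ is centred and is bounded by $K$ even outside $\mathcal E$.

*General norm.* Represent the successive values of $\xi$ at each pair in stage 3 by i.i.d. lists, independent across pairs. Recall that $|N(x)-n'\mu(x)|\le K\sqrt n$. By Hoeffding's inequality and a union bound over the possible values of $N(x)$, the sum $\Xi(x)$ is within $Kn^{1/4}$ of the sum of the first $\lfloor n'\mu(x)\rfloor$ entries.

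We now use the $L^1$ Berry–Esseen theorem [Chen *et al.*, 2011]. It states that the sum of $t$ centred i.i.d. variables of variance $\sigma^2>0$, divided by $\sqrt t$, is within $O(E|\xi|^3/(\sigma^2\sqrt t))$ of $\mathcal N(0,\sigma^2)$ in Wasserstein-1 distance. Here this bound is $O(H/\sqrt t)$, and coordinates with $\sigma=0$ vanish. Coupling the coordinates independently and using (14) gives
$$\sqrt n\,E\|Q_n-Q^*\|_\diamond\le E\|Z_\mu\|_\diamond+Kn^{-1/4}.$$
With (8), this proves (11).

*Exact constants.* Take $1/\eta=2+\log n$, and give the algorithm the same number as its diameter bound. This bound is valid for large $n$, and $K$ is then polynomial in $\log n$. The terms $d\sqrt{2D\eta}$ in (5) and $d^2\sqrt{2D\eta}$ in (11) come from properties of the MDP alone. They hold with any valid diameter bound, and we use a fixed one, so they tend to zero.

All these estimates are uniform in a small neighbourhood of $p$, where the diameter and $1/\Delta$ remain bounded. Finally, $\mathcal V^*$ and $\mathcal R^*$ are infima, over strictly positive policies, of continuous functions of $p$. They are thus upper semicontinuous, which proves the last assertion. □

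When $\eta\le\min_xc(x)$, the first bound in (10) is simply $\mathcal V^*+K/\sqrt n$. In general, given a diameter bound, a suitable $\eta$ brings either normalized error within $\varepsilon$ of its optimal constant after a number of transitions polynomial in $d$, $D$, $H$, $1/\Delta$ and $1/\varepsilon$.

For the mean square, the length of the trajectory need not be known in advance. Run DQ-learning on consecutive blocks of lengths $2^2,3^2,\dots$, with the logarithmic inputs above. Average the completed outputs with weights proportional to the block lengths. After $n$ transitions there are $O(n^{1/3})$ blocks, and the unfinished one has length $o(n)$. By (10), the length-weighted conditional biases sum to $o(\sqrt n)$. The length-weighted centred errors are martingale differences with total second moment at most $(\mathcal V^*+o(1))n$. The average therefore satisfies $\limsup nE\|Q_n-Q^*\|^2\le\mathcal V^*$.

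## 6 An example

We compare $\mathcal V^*$ with the variance (1) of Optimal-Q-learning under semi-uniform exploration. Take the states $0,\dots,2j$ and two actions, *advance* and *reset*. Reset leads to state 0. Advance leads from $i$ to $i+1$ for $i<2j$.

Advance earns 1 at the even states below $2j$. Reset earns 1 at the odd states and at $2j$. At the pair $x^\dagger=(2j,\text{advance})$, the process either moves to 0 with reward 1 or stays in place with reward 0, each with probability $\frac12$. All other rewards are zero.

For every $\gamma$, we have $V^*\equiv H$ and $\Delta=\frac12$. Only $x^\dagger$ has a nonzero variance, equal to $\frac14$. This pair is not optimal, so $Ge_{x^\dagger}=e_{x^\dagger}$ and (1) equals $1/(4\mu(x^\dagger))$.

Under semi-uniform exploration around $\pi^*$, the probability of advancing alternates between $\tau$ and $1-\tau$. Hence $\mu(x^\dagger)\le2(\tau(1-\tau))^j\le2\cdot4^{-j}$. Always advancing gives $\mu(x^\dagger)=1/(j+1)$, and this distribution lies in $\bar\Omega$. Writing $\mu_\tau$ for the semi-uniform invariant distribution, we obtain
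$$\inf_{0<\tau<1}E\|Z_{\mu_\tau}\|^2\ge2^{\,n_S-4},\qquad \mathcal V^*\le\frac{n_S+1}8 .$$
Even with the exact optimal gain and the best $\tau$, the variance is exponential in the number of states. For DQ-learning it is at most linear.

## 7 Conclusions

The best local minimax accuracy for $Q^*$ on a single trajectory is obtained by combining the optimal gain with an optimal invariant distribution. DQ-learning attains it exactly, for the mean square and for the expected error in any $\ell_p$ norm, with memory and time per transition of no larger order than those of AQ-learning.

Our guarantees are theoretical. The polynomial $K$ has a high degree, and we make no claim about performance at small sample sizes. We do not claim that the remainders $n^{-1/2}$ and $n^{-1/10}$ are optimal. The analysis also requires a unique optimal policy. With ties, $Q^*$ need not be differentiable in the transition probabilities, and the best constant remains to be determined.
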